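# WORST-CASE BOUNDS FOR A PROJECTION ALGORITHM WITH ARMIJO-LIKE SEARCH FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Qu and Qiu proposed a two-block projection algorithm with Armijo-like searches for the non-convex split feasibility problem, and proved that its bounded sequences converge when the sets are semialgebraic. We show that the search severely limits any quantitative version of this theorem, even for consistent polyhedral problems with condition number arbitrarily close to one. In every large dimension $n$, a sequence starting within distance one of a solution can converge to a point of norm at least $\exp(2^{2^{n/5}})$, and the constant in the $O(k^{-1/2})$ residual bound can be equally large. In dimension $O(\log k)$, the $k$-th residual can be at least $k^{-1/2+c}$ for some $c>0$. Neither effect occurs with safe constant stepsizes. For all consistent convex problems we prove a triply exponential upper bound and a dimension-free polynomial rate, with constants depending on the matrix norm and the search parameters.

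**Key words:** *split feasibility problem, projection algorithm, Armijo-like search, lower bound, convergence rate*

**Mathematics Subject Classification:** *90C25, 90C26, 90C60*

## 1 Introduction

Given nonempty closed sets $C\subset R^n$, $Q\subset R^m$ and a real $m\times n$ matrix $A$, the split feasibility problem (SFP) asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

The convex problem goes back to Censor and Elfving [6]. Its standard method is Byrne's CQ algorithm [5], for which Qu and Xiu [14] introduced an Armijo-like search that avoids computing $\|A\|$. Non-convex versions were studied in [7, 10].

Yang, Qu and Qiu [16] applied such a search to each block of

$$\psi(x,y)=\delta_C(x)+\delta_Q(y)+\tfrac12\|Ax-y\|^2,$$

where $\delta_C,\delta_Q$ are indicator functions. Their Algorithm 3.2, a backtracking form of the PALM method [4], is the subject of this paper. They proved that, for semialgebraic $C$ and $Q$, each bounded sequence it generates has finite length and converges to a critical point of $\psi$ [16, Theorem 3.8].

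It is natural to try to replace the boundedness assumption by an estimate, and to add a rate, in terms of the initial distance to a solution. For consistent convex problems and constant stepsizes this is easy (Proposition 2.2). The results we know for more general block methods are weaker. The $O(1/k)$ objective bounds of Beck and Tetruashvili [2] and of Shefi and Teboulle [15] involve the size of the initial level set. The variable metric theory of Combettes and Vũ [8] controls the changes of the metric by a summable sequence, which a restarted search does not provide.

On the negative side, Bolte and Pauwels [3] constructed smooth convex functions on which exact line search and exact block minimization do not converge. For the path length of convex gradient descent in $R^n$, Gupta, Balakrishnan and Ramdas [11], following Manselli and Pucci [12], gave the bounds $\Omega(\sqrt n)$ and $e^{O(n\log n)}$. In that setting the iterates never move away from a solution.

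In this paper we show that the search itself destroys the estimates that hold for constant stepsizes. Our examples exist for all admissible search parameters. They have $C=R^n$, a polyhedral set $Q\subset R^{n+1}$, a matrix with condition number arbitrarily close to one, and a starting point within distance one of a solution.

1. For large $n$, both the norm of the limit and the constant in the $O(k^{-1/2})$ bound for $\|Ax^k-y^k\|$ can be at least $\exp(2^{2^{n/5}})$ (Theorem 3.6).
2. For each large $k$ there is an example of dimension $O(\log k)$, with a unique solution, in which $\|Ax^k-y^k\|\ge k^{-1/2+c}$ (Theorem 3.7). Here $c>0$ depends on the search parameters and on the prescribed conditioning. Thus no dimension-free $O(1/k)$ bound for $\psi$ in terms of the initial distance exists.

Theorem 4.2 shows that both bounds have the right form on consistent convex problems with $\|A\|\le1$ and fixed search parameters. The worst constant in total dimension $d=n+m$ is $\exp\exp\exp\Theta(d)$, and the best dimension-free exponent of the residual lies strictly between $0$ and $1/2$. We do not determine that exponent or the constant in $\Theta(d)$.

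The main step is to make the search simulate an essentially arbitrary descent curve by switching between two stepsizes. The curves are built from helices on successively finer scales. This device recalls Nash's twist [13], and a single helix is used for a related purpose by Daniilidis, Deville and Durand-Cartagena [9, Lemma 4.4].

Section 2 recalls the algorithm and constructs the curves. Section 3 proves the lower bounds, and Section 4 the upper bounds.

## 2 The Algorithm and Some Preliminaries

From now on $C$ and $Q$ are closed and convex, and (1.1) has a solution.

**Algorithm 2.1** ([16, Algorithm 3.2]).

**Step 0** Choose $l\in(0,1)$, $\mu\in(0,\frac12)$, $x^0\in C$ and $y^0\in Q$.

**Step 1** Set $x^{k+1}=P_C(x^k-\alpha_kA^T(Ax^k-y^k))$, where $\alpha_k$ is the first of $1,l,l^2,\dots$ for which
$$\alpha_k\|A^TA(x^{k+1}-x^k)\|\le\mu\|x^{k+1}-x^k\|.$$

**Step 2** Set $y^{k+1}=P_Q(y^k+\beta_k(Ax^{k+1}-y^k))$, where $\beta_k$ is the first of $1,l,l^2,\dots$ for which
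$$\beta_k\|y^{k+1}-y^k\|\le\mu\|y^{k+1}-y^k\|.$$

**Step 3** Stop if $Ax^{k+1}=y^{k+1}$. Otherwise increase $k$ and return to Step 1.

A sequence that stops is continued as a constant. We write
$$z^k=(x^k,y^k),\quad r_k=\|Ax^k-y^k\|,\quad \psi_k=r_k^2/2,\quad s_k=\|z^{k+1}-z^k\|.$$
Let $\bar z$ be the zero of $\psi$ nearest to $z^0$, and put $R_0=\|z^0-\bar z\|$ and $\rho=2(1+\|A\|)^2/(\mu l)$. Let $\beta\in(l\mu,\mu]$ be the largest power of $l$ not exceeding $\mu$. Parts (ii) and (iii) below are versions of [16, (3.2), (3.3)].

**Lemma 2.1.** *(i) The iterates are those obtained with $\beta_k=\beta$ for all $k$.*

*(ii) $s_k^2\le4(\psi_k-\psi_{k+1})$. In particular, $r_k$ is nonincreasing.*

*(iii) There is $\zeta^{k+1}\in\partial\psi(z^{k+1})$ with $\|\zeta^{k+1}\|\le\rho s_k$.*

*Proof.* (i) A trial stepsize larger than $\mu$ is accepted only if $y^{k+1}=y^k$. Then $Ax^{k+1}-y^k$ is normal to $Q$ at $y^k$, and every stepsize gives the same point.

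(ii) Let $d=x^{k+1}-x^k$ and $e=y^{k+1}-y^k$. The definition of the projection gives $\langle A^T(Ax^k-y^k),d\rangle\le-\|d\|^2/(2\alpha_k)$, and the test gives $\alpha_k\|Ad\|^2\le\mu\|d\|^2$. So Step 1 decreases $\psi$ by at least $\|d\|^2/4$. Likewise Step 2 decreases it by at least $\|e\|^2/4$.

(iii) The optimality conditions of the projections give the subgradient
$$\zeta^{k+1}=\big(-d/\alpha_k+A^T(Ad-e),\ (1-1/\beta)e\big).$$
Now use $1/\alpha_k\le1+\|A\|^2/(\mu l)$ and $1/\beta\le1/(\mu l)$. □

For comparison we record the case of constant stepsizes. The Lyapunov function is of the type used in [1].

**Proposition 2.2.** *Suppose that Step 1 uses a constant $\alpha\in(0,1]$ with $\alpha\|A\|^2\le\frac34$, and let $\tau=\min\{\alpha,\beta\}$. Then $\|z^k-\bar z\|\le2R_0/\sqrt\tau$ and $r_k\le R_0/\sqrt{\tau k}$.*

*Proof.* Translate so that $\bar z=0$. Put $G=I/\alpha-A^TA\succeq I/4$ and $V_k=\langle Gx^k,x^k\rangle+\|y^k\|^2/\beta$. The two projections give
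$$2\langle G(x^k-x^{k+1}),x^{k+1}\rangle\ge\|Ax^{k+1}\|^2-\|y^k\|^2+\|Ax^{k+1}-y^k\|^2,$$
$$\|y^{k+1}\|^2\le(1-\beta)\|y^k\|^2+\beta\|Ax^{k+1}\|^2.$$
Both steps decrease $\psi$, so $V_k-V_{k+1}\ge\|Ax^{k+1}-y^k\|^2\ge r_{k+1}^2$ and $r_k$ is nonincreasing. The claims follow from $V_0\le R_0^2/\tau$ and $V_k\ge\|z^k\|^2/4$. □

**Definition 2.3.** A *guided curve* is a pair $(\xi,u)$ of maps from a compact interval to $R^d$, with $\xi$ of class $C^1$ and $u$ continuous, such that for all $t$ and all $s>t$,
$$\langle u(t),\xi'(t)\rangle>0,\qquad\langle u(t),\xi(s)-\xi(t)\rangle>0,\qquad\langle u(t),\xi(t)\rangle<0.$$
Its *progress* is $\min_t\langle u(t),\xi'(t)\rangle$.

**Lemma 2.4.** *Let $(\xi,u)$ be guided with progress greater than $p>0$, and let $e(\tau)=(\cos\tau,\sin\tau)$. Suppose that $\sigma,b>0$ and $\nu\ge0$ satisfy $\sigma(\sqrt{b^2+\nu^2}-\nu)<\pi p$. Then, for all small $r>0$,*
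$$\tilde\xi(t)=\big(\xi(t),\,r\sigma e(t/r)\big),\qquad\tilde u(t)=\big(u(t),\,be'(t/r)-\nu e(t/r)\big)$$
*is guided with progress greater than $p+\sigma b$.*

*Proof.* The new coordinates add $\sigma b$ to the first product in Definition 2.3 and $-r\sigma\nu$ to the third. To the second they add
$$r\sigma\big(b\sin\tau+\nu(1-\cos\tau)\big),\qquad\tau=(s-t)/r.$$
This term is nonnegative for $\tau\le\pi$, and it always exceeds $-\pi pr$. By compactness there is $c>0$ with $\langle u(t),\xi(s)-\xi(t)\rangle\ge\min\{p(s-t),c\}$. For $\tau\ge\pi$ and small $r$, this is at least $\pi pr$. □

**Lemma 2.5.** *Let $d\ge1$ and $T=2^{2^d-1}$. There is a guided curve $(X,U)$ in $R^{2d+2}$ with progress greater than $\frac12$, with $\|X'\|,\|U\|=O(\sqrt d)$ and with $\|X\|\le4e^T$. Its initial point has norm at most $3$, and its final point has norm at least $e^T-1$.*

*Proof.* Start with $\xi(t)=t/T-2$ and $u(t)=1$ on $[0,T]$. The progress exceeds $p=2^{-2^d}$. Lemma 2.4 with $\sigma=\nu=1$ and $b=\sqrt p$ replaces $p$ by $\sqrt p$. After $d$ applications we have a guided curve $(\xi,u)$ in $R^{2d+1}$ with progress greater than $\frac12$, $\|\xi\|\le3$ and $\|\xi'\|,\|u\|\le\sqrt{2d+1}$.

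For $R\in[1,e^T]$ and $t=\log R$, put
$$X(R)=(R-1,\,R\xi(t)),\qquad U(R)=(-\langle u(t),\xi(t)\rangle,\,u(t)).$$
Then $X'=(1,\xi+\xi')$, $\langle U,X'\rangle=\langle u,\xi'\rangle$ and $\langle U,X\rangle=\langle u,\xi\rangle$. For $S>R$,
$$\langle U(R),X(S)-X(R)\rangle=S\langle u(t),\xi(\log S)-\xi(t)\rangle>0.$$
The norm bounds are immediate. □

## 3 Worst-Case Examples and Lower Bounds

Fix $l$, $\mu$ and $0<\varepsilon\le\min\{\frac12,\frac1l-1\}$. For a symmetric $n\times n$ matrix $J$ with eigenvalues in $\{1,0,-1\}$, let

$$C=R^n,\qquad H=\mu(I+\varepsilon J),\qquad B=H^{1/2},\qquad Ax=(Bx,0)\in R^{n+1}. \tag{3.1}$$

Then $\|A\|^2\le\frac34$, and the condition number of $A$ is at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. We write $y^k=(Bw^k,t_k)$ and $g^k=H(w^k-x^k)$. Subscripts $\pm$ denote components in the eigenspaces of $J$ for $\pm1$.

The test in Step 1 reads $\alpha_k\|Hg^k\|\le\mu\|g^k\|$. The stepsize $l$ always passes it. The stepsize $1$ passes exactly when $(2+\varepsilon)\|g^k_+\|^2\le(2-\varepsilon)\|g^k_-\|^2$. Hence $\alpha_k\in\{1,l\}$ and

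$$\|g^k_-\|>2\|g^k_+\|\Rightarrow\alpha_k=1,\qquad\|g^k_+\|>2\|g^k_-\|\Rightarrow\alpha_k=l. \tag{3.2}$$

For an affine function $\varphi$ on $R^n$, let $[\varphi]$ be the half-space $\{(Bw,t):t\ge\varphi(w)\}$. Suppose that $Q=[\kappa\varphi]\cap[\bar\kappa\bar\varphi]$, where $\kappa,\bar\kappa>0$, $\nabla\varphi=-a$ and $\nabla\bar\varphi=-\bar a$. The optimality condition for $P_Q$ gives

$$x^{k+1}=x^k+\alpha_kg^k,\quad g^{k+1}=\Theta_kg^k+F^k,\quad t_{k+1}=(1-\beta)t_k+\frac{\lambda_k}{\kappa}+\frac{\bar\lambda_k}{\bar\kappa}. \tag{3.3}$$

Here $\Theta_k=(1-\beta)(I-\alpha_kH)$ and $F^k=\lambda_ka+\bar\lambda_k\bar a$. The multipliers $\lambda_k,\bar\lambda_k$ are nonnegative, and each vanishes unless its constraint is active at $y^{k+1}$.

For $\alpha\in\{1,l\}$, put
$$c_\alpha=\beta/\alpha+(1-\beta)\mu,\qquad\varepsilon_\alpha=\varepsilon(1-\beta)\mu/c_\alpha,\qquad M_\alpha=I+\varepsilon_\alpha J.$$
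Then $0<\varepsilon_l<\varepsilon_1<\varepsilon$, and (3.3) implies

$$c_{\alpha_k}M_{\alpha_k}(x^{k+1}-x^k)=F^k-(g^{k+1}-g^k). \tag{3.4}$$

So the two stepsizes correspond to two different metrics.

Let $\mathcal D$ be the set of matrices that act on each eigenspace of $J$ as a scalar in $[l,1/\beta]$. It contains $I$ and $(c_\alpha M_\alpha)^{-1}$. Since $0\preceq\Theta_k\preceq(1-\beta)I$, solving (3.3) gives, for $i\le k$,

$$\Big\|x^k-x^i-\sum_{j=i}^{k-2}D_{jk}F^j\Big\|\le\frac{\|g^i\|}{\beta},\qquad D_{jk}=\sum_{q=j+1}^{k-1}\alpha_q\Theta_{q-1}\cdots\Theta_{j+1}\in\mathcal D. \tag{3.5}$$

We say that a unit vector $a$ *selects* $1$ with margin $\gamma$ if $\|a_-\|\ge4\|a_+\|/\beta+\gamma$. It selects $l$ with margin $\gamma$ if the same holds with $+$ and $-$ exchanged.

**Definition 3.1.** Consider a polygon with vertices $p_0,\dots,p_N$, nonzero edges $v_i=p_i-p_{i-1}$ and labels $\alpha(i)\in\{1,l\}$. Let $a_i$ be the unit vector along $M_{\alpha(i)}v_i$, and let $L_i=\sum_{j\le\min\{i,N\}}\|v_j\|$. For $\gamma\in(0,1)$, the polygon is *$\gamma$-regular* if, for all applicable indices and all $D\in\mathcal D$:

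(R1) $a_i$ selects $\alpha(i)$ with margin $\gamma$;

(R2) $\langle a_{i-1},Da_i\rangle\ge\gamma$;

(R3) $\langle a_i,-p_i\rangle\ge\gamma L_i$, and $\langle a_i,p_j-p_i\rangle\ge\gamma L_i$ for $j>i$;

(R4) $\|v_i\|\ge\gamma L_{i+1}$, and $\langle a_i,Da_j\rangle=0$ for $j\ge i+1/\gamma$.

For any one polygon, (R4) holds once $\gamma$ is small. In the next two lemmas, the constants in $O(\cdot)$ depend only on $l,\mu,\varepsilon,\gamma$. We first show that the algorithm can follow one edge.

**Lemma 3.2.** *Let $v,\bar a$ be unit vectors, $\alpha\in\{1,l\}$ and $a=M_\alpha v/\|M_\alpha v\|$. Assume that $a$ selects $\alpha$ with margin $\gamma$, and that $\langle\bar a,Da\rangle\ge\gamma$ for all $D\in\mathcal D$. Let $Q=[\kappa\varphi]\cap[\bar\kappa\bar\varphi]$, where $\kappa,\bar\kappa>0$ and*
$$\varphi(w)=\langle a,w^0+v-w\rangle,\qquad\bar\varphi(w)=b-\langle\bar a,w-w^0\rangle.$$
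*Suppose that $y^0\in Q$, $|b|\le\eta$ and $r_0\le\eta$, where $\eta$ is sufficiently small in terms of $l,\mu,\varepsilon,\gamma$. Then $0<t_k\to0$, and every $w^k$ is within $O(\sqrt\eta)$ of the segment $[w^0,w^0+v]$. From the first $k$ with $\varphi(w^k)\le\sqrt\eta$ onward, $w^k=w^0+v+O(\sqrt\eta)$.*

*Proof.* Translate so that $w^0=0$, and write $\varphi_k=\varphi(w^k)$ and $\bar\varphi_k=\bar\varphi(w^k)$. We have $\langle a,v\rangle\ge\frac13$. Since $(c_\alpha M_\alpha)^{-1}\in\mathcal D$, we also have $\langle\bar a,v\rangle\ge\beta\gamma/2$.

As $t_0\ge\kappa/3$, all $t_k$ are positive. Hence $\lambda_k>0$ implies $\varphi_{k+1}>0$, and $\bar\lambda_k>0$ implies $\bar\varphi_{k+1}>0$. By Lemma 2.1(ii) and (3.3), the vectors $g^k$, $F^k$, $w^k-x^k$ and $w^{k+1}-w^k$ are $O(\eta)$ and tend to zero. The same holds for $\lambda_k+\bar\lambda_k\le\langle a,F^k\rangle/\gamma$. Thus $t_k\to0$ and $\limsup\varphi_k\le0$.

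*Leaving the corner.* Let $k_1$ be the first index with $\|w^{k_1}\|\ge\sqrt\eta$. For $D\in\mathcal D$,
$$\langle\bar a,DF^j\rangle\ge l\gamma(\lambda_j+\bar\lambda_j)\ge\beta l\gamma\|DF^j\|.$$
Hence (3.5) gives

$$\bar\varphi_{k_1}\le-\beta l\gamma\sqrt\eta+O(\eta). \tag{3.6}$$

*Following the edge.* Let $k_2>k_1$ be the first index with $\varphi_{k_2}\le\sqrt\eta$ or $\bar\varphi_{k_2}>0$. Then $\bar\lambda_j=0$ for $k_1\le j\le k_2-2$. If $k_1\le j\le k_2-3$ and $\lambda_j>0$, then $t_{j+1}=\kappa\varphi_{j+1}$, so
$$\lambda_j\le\kappa^2\big(\varphi_{j+1}-(1-\beta)\varphi_j\big),\qquad\lambda_{j+1}\ge\kappa^2\big(\varphi_{j+2}-(1-\beta)\varphi_{j+1}\big).$$
Both brackets equal $\beta\varphi_{j+1}+O(\eta)$, and $\varphi_{j+1}>\sqrt\eta$. Therefore $\lambda_j\le(1+O(\sqrt\eta))\lambda_{j+1}$, which also holds when $\lambda_j=0$.

For $k_1<k<k_2$, write
$$g^k=e^k+\sum_{j=k_1}^{k-1}\lambda_j\Theta_{k-1}\cdots\Theta_{j+1}a,\qquad\|e^k\|\le(1-\beta)^{k-k_1}\|g^{k_1}\|.$$
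By the preceding inequality, the sum multiplies each eigencomponent of $a$ by a number in $[\lambda_{k-1},2\lambda_{k-1}/\beta]$. If $3\|e^k\|<\gamma\lambda_{k-1}$, then the selection property and (3.2) give $\alpha_k=\alpha$. Otherwise $\|g^k\|=O(\|e^k\|)$. So the steps of $x$ in this range with $\alpha_k\ne\alpha$ have total length $O(\eta)$.

Summing (3.4), we obtain
$$w^k=w^{k_1}+\tau_kv+O(\eta),\qquad\tau_k\ge0,$$
for $k_1\le k<k_2$, and hence also for $k=k_2$. By (3.6), $\bar\varphi_{k_2}<0$. Thus $k_2$ is the first index with $\varphi_{k_2}\le\sqrt\eta$. Evaluating $\varphi$ gives $\tau_k\le1+O(\sqrt\eta)$ and $w^{k_2}=v+O(\sqrt\eta)$.

*Staying at the end.* Let $k>k_2$, and suppose that $\bar\varphi_j<0$ for $k_2\le j<k$. If $j\in[k_2,k-2]$ is the last index with $\lambda_j>0$, then (3.5) gives
$$0<\varphi_{j+1}\le\sqrt\eta-l\sum_{i=k_2}^{j}\lambda_i+O(\eta).$$
So $\sum_{i=k_2}^{k-2}\lambda_i=O(\sqrt\eta)$, which is trivial if there is no such $j$. By (3.5), $w^k=v+O(\sqrt\eta)$, and hence $\bar\varphi_k<0$. Induction completes the proof. □

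**Lemma 3.3.** *For $\gamma,\omega\in(0,1)$ there is $\theta>0$, depending only on $l,\mu,\varepsilon,\gamma,\omega$, with the following property. For each $\gamma$-regular polygon there are a polyhedron $Q\ni0$, a sequence of Algorithm 2.1 with $x^0=w^0=p_0$, and an index $K$ such that:*

*(i) $r_0\le\omega\|v_1\|$, $r_k\to0$, $0<t_k\le r_k\le2t_k$ and $t_{k+1}\ge t_k/2$;*

*(ii) $x^k$ and $w^k$ are within $\omega L_N$ of the polygon for all $k$, and within $\omega L_N$ of $p_N$ for $k\ge K$;*

*(iii) $r_K\ge\theta^{N+1}L_N$.*

*Proof.* Let $\theta$ be small. We construct the sequence and the half-spaces together, in $N$ phases. Put $k_0=0$ and $t_0=\theta\langle a_1,v_1\rangle$. Once the sequence is known up to $k_{i-1}$, define
$$\varphi_i(w)=\langle a_i,w^{k_{i-1}}+v_i-w\rangle,\qquad Q_i=[\theta^i\varphi_i].$$
Also put $Q_0=[\theta\langle a_1,p_0-\cdot\,\rangle]\supset Q_1$. Phase $i$ runs the algorithm with the set $Q_{i-1}\cap Q_i$ until the first index $k_i$ with $\varphi_i(w^{k_i})\le\sqrt\theta\|v_i\|$. Phase $N$ is continued forever, and $K=k_N$.

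We check inductively that this is well defined. The residual never exceeds $\theta\|v_1\|\le\theta\|v_i\|/\gamma$, and $\|v_{i-1}\|\le\|v_i\|/\gamma$. After scaling by $1/\|v_i\|$, Lemma 3.2 applies to phase $i$ with $\eta=\sqrt\theta/\gamma$. In particular $k_i$ is finite. The steps of $w$ are $O(\theta)\|v_i\|$, so

$$\varphi_i(w^k)\ge\tfrac12\sqrt\theta\|v_i\|,\qquad t_k\ge\tfrac12\theta^{i+1/2}\|v_i\|\qquad(k_{i-1}\le k\le k_i). \tag{3.7}$$

Since $\|v_{i+1}\|\le\|v_i\|/\gamma$, this gives $y^{k_i}\in Q_{i+1}$, and the next phase can start.

Now add the errors given by Lemma 3.2. For each $k$ in phase $j$ there is $p\in[p_{j-1},p_j]$, with $p=p_j$ if $k\ge k_j$, such that

$$w^k-w^{k_{i-1}}=p-p_{i-1}+O(\theta^{1/4})L_j\qquad(i\le j). \tag{3.8}$$

Let $Q=Q_1\cap\dots\cap Q_N$. By (R3) and (3.8), $\varphi_i(0)\le-\gamma L_i+O(\theta^{1/4})L_i<0$, so $0\in Q$. We claim that each $y^k$ of phase $j$ lies in every $Q_i$. This holds by construction for $i=j-1$ and $i=j$. Put $q=\lceil1/\gamma\rceil$. Three cases remain.

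- If $i>j$, then (3.8) and (R4) give $\varphi_i(w^k)\le2L_i\le2\gamma^{j-i}\|v_j\|$. Hence $\theta^i\varphi_i(w^k)\le t_k$ by (3.7).
- If $i+2\le j\le i+q$, then $L_j\le\gamma^{-q}L_i$. So (R3) and (3.8) give $\varphi_i(w^k)\le-\gamma L_i/2$.
- If $j>i+q$, then (R4) gives $\langle a_i,DF^s\rangle=0$ for all $s\ge k_{i+q}$ and $D\in\mathcal D$. Formula (3.5) remains valid across phases. Hence $\varphi_i(w^k)=\varphi_i(w^{k_{i+q}})+O(\theta)\|v_1\|<0$.

Since $t_k>0$, the claim follows. Each $y^{k+1}$ lies in $Q$ and is a projection onto a convex set containing $Q$, so it is also the projection onto $Q$. Thus the whole sequence is generated by Algorithm 2.1 for $Q$.

By (3.3), $\|F^k\|\le\theta(t_{k+1}-(1-\beta)t_k)$. Since $g^0=0$, induction gives $\|g^k\|\le\theta t_k$. Therefore $r_k\le t_k+\|B^{-1}g^k\|\le2t_k$. The other assertions follow from (3.3), (3.7), (3.8) and Lemma 3.2. □

The next lemma turns a distant limit into slow convergence.

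**Lemma 3.4.** *In Lemma 3.3, suppose that $\|y^j\|\le R'$ for all $j$ and $\|Ax^j\|\ge R>0$ for $j\ge K$. For each integer $k\ge R^2/(8r_K^2)$ there is a polytope $\tilde Q\ni y^0$ such that $0$ is the only solution of $Ax\in\tilde Q$, and the sequence generated from $z^0$ for $\tilde Q$ satisfies*
$$\tilde r_k\ge\frac{R^2}{100R'\sqrt k}.$$

*Proof.* Put $\tau=R/\sqrt{8k}\le r_K$, and let $j\ge K$ be the first index with $r_j\le\tau$. By Lemma 3.3(i), $r_j\ge\tau/4$, and so $t_i\ge\tau/8$ for $i\le j$.

Let $\tilde Q=\mathrm{conv}\{0,y^0,\dots,y^j\}\subset Q$ and $\sigma=\tau/(8R')\le1$. Let $t(y)$ denote the last coordinate of $y$. The function $\sigma\|y\|-t(y)$ is convex, $2$-Lipschitz and nonpositive on $\tilde Q$. Hence
$$\mathrm{dist}(Ax,\tilde Q)\ge\sigma\|Ax\|/2,$$
and $0$ is the only solution.

The sequences for $Q$ and $\tilde Q$ agree up to index $j$. Lemma 2.1(ii) and the Cauchy–Schwarz inequality give $\|\tilde z^{j+k}-z^j\|\le\sqrt{2k}\,r_j\le R/2$. Thus $\|A\tilde x^{j+k}\|\ge R/2$, and $\tilde r_k\ge\tilde r_{j+k}\ge\sigma R/4$. This implies the claim. □

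We now approximate guided curves by regular polygons. This is the step that needs $\varepsilon_1\ne\varepsilon_l$.

**Lemma 3.5.** *Let $(\xi,u)$ be a guided curve in $R^d$ with progress greater than $\frac12$ and $\|\xi'\|,\|u\|\le\Lambda$, where $\Lambda\ge1$. There are a matrix $J$ of order at most $2d+2\log_2\Lambda+c(l,\mu,\varepsilon)$ and a polygon that is $\gamma$-regular for some $\gamma>0$. The polygon starts at the initial point of the curve $(\xi,0)$, stays within distance $1$ of this curve, and ends within distance $1$ of its final point.*

*Proof.* Let the interval be $[0,T]$. Apply Lemma 2.4 $q$ times with $\nu=0$ and $\sigma=b=\sqrt{3p}$, for $p=\frac12,2,8,\dots$. The number $q$ is chosen below. We obtain a guided curve $((\xi,\chi),(u,\chi'))$, where $\chi$ takes values in $R^{2q}$ and
$$\|\chi'\|^2=V^2:=(4^q-1)/2.$$
We can make $\sup\|\chi\|$ arbitrarily small without changing $V$. Hence we may subtract $\chi(0)$ and assume that $\chi(0)=0$ and $\|\chi\|\le\frac12$.

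On $R^d\times R^d\times R\times R\times R^{2q}$, define
$$J(x_1,x_2,x_3,x_4,x_5)=(x_2,x_1,x_3,-x_4,0).$$
Put $Y=(\xi,0,0,0,\chi)$ and $p_0=Y(0)$. Divide $[0,T]$ into cells of length $4h$. In each cell, evaluate $u,\xi',\chi'$ at the left endpoint, and put $\Delta=2(u-\xi')/(\varepsilon_1-\varepsilon_l)$. Use the following four edges, with labels $1,l,1,l$ in this order:
$$h(u-\varepsilon_1\Delta,\ \Delta,\ 0,\ S,\ \chi'),\qquad h(u+\varepsilon_l\Delta,\ -\Delta,\ S,\ 0,\ \chi'),$$
$$h(u-\varepsilon_1\Delta,\ \Delta,\ 0,\ -S,\ \chi'),\qquad h(u+\varepsilon_l\Delta,\ -\Delta,\ -S,\ 0,\ \chi').$$
Their sum is $4hY'$, so $p_i=Y(ih)+o(1)$ uniformly as $h\to0$. For each edge, the vector $u_i=M_{\alpha(i)}v_i/h$ has first block $u$ and last block $\chi'$.

Below, $c_0$ and $c_1$ depend only on $l,\mu,\varepsilon$. The first two blocks of $u_i$ have joint norm at most $c_0\Lambda$. Taking $S=9c_0\Lambda/\beta$ gives (R1) with a positive margin. The first four blocks of $u_i$, and those of $v_i/h$, then have joint norm at most $c_1\Lambda$. Choose the least $q$ with $lV^2/2>c_1^2\Lambda^2/\beta$. This gives the stated order of $J$.

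Choose $\delta>0$ such that $\langle\chi'(t),\chi'(s)\rangle\ge V^2/2$ for $|t-s|\le2\delta$. For small $h$ and $|i-j|h\le\delta$, the last block dominates, so
$$\langle u_i,Du_j\rangle>0\quad(D\in\mathcal D),\qquad\langle u_i,v_j\rangle>0.$$
This gives (R2) with a positive margin, and $\langle u_i,p_j-p_i\rangle>0$ for $0<(j-i)h\le\delta$. Moreover, with $W=(u,0,0,0,\chi')$,

$$\begin{aligned}\langle u_i,p_j-p_i\rangle&=\langle W(ih),Y(jh)-Y(ih)\rangle+o(1),\\ \langle u_i,-p_i\rangle&=\langle W(ih),-Y(ih)\rangle+o(1).\end{aligned} \tag{3.9}$$

By compactness, the second main term has a positive lower bound independent of $h$. So does the first when $(j-i)h\ge\delta$. Fixing a small $h$, and then a small $\gamma$, gives (R1)–(R4). □

We can now prove the two main results.

**Theorem 3.6.** *Fix $l,\mu,\varepsilon$ as above, and let $E_n=\exp(2^{2^{n/5}})$. For every sufficiently large $n$ there are data (3.1) and a point $z^0$ with $\|z^0\|\le1$ for which Algorithm 2.1 has the following properties.*

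*(i) For some polyhedron $Q$ containing $0$ and $y^0$, we have $\|x^k\|\ge E_n$ for all large $k$.*

*(ii) For each sufficiently large $k$ there is a polytope $Q\ni y^0$ such that $0$ is the only solution of (1.1) and $r_k\ge E_n/\sqrt k$.*

*Proof.* Apply Lemmas 2.5 and 3.5 with $d=\lfloor n/5\rfloor+2$. We obtain a regular polygon in dimension $4d+O(\log d)\le n$, which we pad with zero coordinates. Apply Lemma 3.3 with $\omega L_N\le1$. Then $\|z^0\|\le7$ and $\|y^k\|\le5e^T$ for all $k$. For $k\ge K$,
$$\|x^k\|\ge e^T-3\ge e^T/2,\qquad\|Ax^k\|\ge\sqrt{\mu/8}\,e^T.$$
For large $n$ we have $e^T\ge E_n^2$. Dividing the starting point and the sets by $7$ therefore gives (i), and Lemma 3.4 gives (ii). □

**Theorem 3.7.** *Fix $l,\mu,\varepsilon$ as above. There is $c>0$ such that, for every sufficiently large $k$, there are data (3.1) with $n\le c^{-1}\log k$, a polytope $Q$ and a starting point with $\|z^0\|\le1$ for which $0$ is the only solution of (1.1) and*
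$$\|Ax^k-y^k\|\ge k^{-1/2+c}.$$

*Proof.* We construct a polygon that doubles the norm, and join copies of it so that $\gamma$ does not depend on their number.

*One copy.* On $[0,5]$, let
$$a(t)=\min\{1,\max\{0,4-t\}\},\qquad b(t)=\min\{1,\max\{0,t-2\}\},\qquad u=-(a,b).$$
Let $\xi_1(t)=\int_t^5a$. Let $\xi_2$ be a $C^1$ function equal to $0$ on $[0,1]$ and to $12-t$ on $[2,5]$. Then
$$\langle u,\xi'\rangle=a^2+b\ge1,\qquad\langle u,\xi\rangle=-a\xi_1-b\xi_2<0,$$
$$\langle u(t),\xi(s)-\xi(t)\rangle=a(t)\int_t^sa+b(t)(s-t)>0\qquad(s>t).$$
So $(\xi,u)$ is a guided curve from $(\frac72,0)$ to $(0,7)$, and $u=\xi'$ on $[0,1]\cup[4,5]$.

Take the polygon $p_0,\dots,p_N$ and the vectors $u_i$ from the proof of Lemma 3.5. Its space splits into $J$-invariant parts $W_1\oplus W_2\oplus Z$, where the plane $W_s$ consists of the $s$-th coordinates of the first two blocks. In particular, $p_0$ has $W_1$-component $(\frac72,0)$ and no other nonzero component.

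*Joining $M$ copies.* In $W_1\oplus\dots\oplus W_{M+1}\oplus Z_1\oplus\dots\oplus Z_M$, let $J$ act on each summand as before. Let $\iota_s$ identify the original space with $W_s\oplus W_{s+1}\oplus Z_s$. Start at $\iota_1p_0$. For $s=1,\dots,M$ in turn, use the edges $2^{s-1}\iota_sv_1,\dots,2^{s-1}\iota_sv_N$ with their original labels. The dimension is $O(M)$.

Condition (R1), and (R2) within a copy, are inherited. At a junction, the two vectors in (R2) share only the summand $W_{s+1}$. Since $\Delta=0$ near both ends, their components there are negative multiples of $M_l(1,0)$ and $M_1(1,0)$. The matrix $M_lDM_1$ is positive definite, so (R2) holds at the junction with a positive margin.

To check (R3) for an edge of copy $s$, project onto the range of $\iota_s$ and divide by $2^{s-1}$. The vertices of copy $s$ become $p_i+e$. Here $e=0$ for $s=1$, and $e$ is the same $o(1)$ vector for all $s\ge2$. The vertices of later copies become $p_N+e+2b_j$, $1\le j\le N$, where $b_j\in W_2$ is a copy of the $W_1$-component of $p_j-p_0$. By (3.9), it remains to show that

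$$\langle u_i,p_N-p_i\rangle+2\langle u_i,b_j\rangle>0\qquad(1\le i,j\le N). \tag{3.10}$$

The first term is nonnegative, and it is positive for $i<N$. Let $t$ be the left endpoint of the cell of edge $i$.

- If $jh\le1$, then $b_j=(-jh,0)$ exactly. The second term is $2b(t)jh\ge0$, and it is positive for $i=N$.
- If $jh>1$, the second term is at least $2b(t)-o(1)$. For $t\ge3$ we have $b(t)=1$. For $t\le3$, the first term has a positive lower bound independent of $h$, by (3.9).

Thus (3.10) holds for a small $h$, which we now fix.

Only finitely many normalized inequalities are involved, and they do not depend on $M$. The lengths of the copies grow geometrically, and non-adjacent copies have edges in orthogonal $J$-invariant subspaces. Hence the joined polygon satisfies (R1)–(R4) with $\gamma$ independent of $M$. It has $MN$ edges and length $O(2^M)$, and its endpoint has norm at least $3\cdot2^M$.

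*The rate.* Apply Lemma 3.3 with a small $\omega$ independent of $M$. Then $\|z^0\|\le8$, and Lemma 3.4 applies with
$$R=c_12^M,\qquad R'=c_22^M,\qquad r_K\ge\theta^{MN+1},$$
where $c_1,c_2,\theta>0$ do not depend on $M$. So there is $c_3>1$ such that its conclusion holds whenever $k\ge c_3^M$. Given $k$, take $M=\lfloor\log k/\log c_3\rfloor$, and divide the starting point and the polytope by $8$. The $k$-th residual is then at least a constant times $k^{-1/2+\log2/\log c_3}$. This proves the theorem. □

**Remark 3.8.** (1) In these examples, Proposition 2.2 applies to each of the constant stepsizes $1$ and $l$. Either one gives $r_k\le(l\mu k)^{-1/2}$ and $\|z^k-\bar z\|\le2(l\mu)^{-1/2}$. The lower bounds are caused entirely by the switching between them.

(2) Both theorems remain true if the test in Step 1 is replaced by the descent-lemma test $\alpha_k\|A(x^{k+1}-x^k)\|^2\le\mu\|x^{k+1}-x^k\|^2$. Indeed, we still have $\alpha_k\in\{1,l\}$, (3.2) and Lemma 2.1(ii).

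## 4 Upper Bounds and Convergence Analysis

This section shows that the lower bounds have the right form. In the following lemma, the full-dimensional case is a variant of the mean width argument of [12].

**Lemma 4.1.** *Let $p_0,\dots,p_N\in R^d$ have diameter $\Delta$ and length $L=\sum_i\|p_i-p_{i-1}\|$. If $0<\delta\le10^{-3}(d+2)^{-d}$, then*
$$\sum_{i=1}^N\mathrm{dist}(p_i,\mathrm{conv}\{p_k:k<i\})\le\delta L+\delta^{-3\cdot14^d}\Delta.$$

*Proof.* Assume $L>0$, and let $\mathbb B$ be the closed unit ball. Call a subsequence, renumbered from $0$, a *$(j,\delta)$-chain* if there are numbers $g_i\ge0$ and $j$-simplices $S_i\subset\mathbb B$, $i\ge1$, with
$$\sum_ig_i\ge\delta L,\qquad\mathrm{vol}_jS_i\ge\delta,\qquad\langle u,p_i-p_k\rangle\ge g_i\quad(u\in S_i,\ k<i).$$
Here $L$ is always the original length, and a point has $0$-volume one.

*Claim.* If $\Delta\le\delta^3L$ and a $(j,\delta)$-chain exists, then $j<d$ and a $(j+1,\delta^{14})$-chain exists.

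The claim implies the lemma. Indeed, if the inequality fails, separation gives a $(0,\delta)$-chain. Its left side is at most $L$, so also $\Delta<\delta^{3\cdot14^d}L$. Applying the claim with $\delta^{14^j}$ for $j=0,\dots,d$ gives a contradiction.

To prove the claim, split the indices of the chain into consecutive groups. A group starting at $a$ continues as long as all points of $S_i$ are within $\delta^3$ of $E=\mathrm{aff}\,S_a$. The first index $b$ for which this fails starts the next group. For a given group, let $G$ be the sum of its $g_i$, let $\pi$ be the projection onto $E$, and let $\lambda$ be the length of the chain from $p_a$ to $p_b$. For the last group, $\lambda$ is the length from $p_a$ to the end.

Moving the vertices of $S_i$ to their projections changes its volume by at most $2^jj\delta^3/j!\le4\delta^3$. So $\mathrm{vol}_j\pi(S_i)\ge\delta/2$ within the group. Suppose that $G>0$, and let $f=\sum_ig_i\mathbf 1_{\pi(S_i)}$, summed over the group. Then $f\le G$ and $\int_Ef\ge\delta G/2$. Every Euclidean unit ball has volume less than $6$, so the set $\Omega=\{f\ge\delta G/24\}$ has volume at least $\delta/4$.

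For $\bar u\in\Omega$, let $i_1<\dots<i_r$ be the indices of the group with $\bar u\in\pi(S_i)$, and choose preimages $u_q\in S_{i_q}$. Since $\|u_q-u_1\|\le2\delta^3$, telescoping gives

$$\langle u_1,p_{i_r}-p_k\rangle\ge\delta G/24-2\delta^3\lambda\qquad(k<a). \tag{4.1}$$

The left side is at most $\delta^3L$. Hence every group has $G\le72\delta^2L\le\delta L/2$. So there is more than one group, and $j<d$.

Discard the last group and every group with $G\le\delta\lambda/4$. The remaining values of $G$ sum to at least $\delta L/4$. Consider a remaining group. Since $\lambda\le4G/\delta$, the right side of (4.1) is at least $\delta G/30$. The points of the group can be covered by at most $241/\delta^2$ balls of radius $\delta G/60$ centred at points of the group. So, for one centre $p^*$, the compact convex set
$$S=\{u\in\mathbb B:\langle u,p^*-p_k\rangle\ge\delta G/60\ \text{ for all }k<a\}$$
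satisfies $\mathrm{vol}_j\pi(S)\ge\delta^3/964\ge\delta^4$. A $j$-dimensional convex body lies in a homothetic copy, with ratio $j+2$, of its largest inscribed simplex. Hence $\pi(S)$ contains a simplex of volume at least $\delta^5$. Lifting its vertices gives a $j$-simplex $\Sigma\subset S$ of volume at least $\delta^5$.

Choose $u_b\in S_b$ at distance greater than $\delta^3$ from $E$. The simplex $\mathrm{conv}(S_a\cup\{u_b\})$ has $(j+1)$-volume at least $\delta^4/(j+1)$. A slab of half-width $h$ in a unit ball has volume at most $12h$. So some vertex $u'$ of this simplex has distance at least $\delta^4/(12(j+1))\ge\delta^5$ from $\mathrm{aff}\,\Sigma$. As $u'\in S_a\cup S_b$, we have $\langle u',p^*-p_k\rangle\ge-\lambda$ for $k<a$.

Take $u_0\in\Sigma$ and put $u''=(1-\delta^3)u_0+\delta^3u'$. Then
$$\langle u'',p^*-p_k\rangle\ge(1-\delta^3)\delta G/60-4\delta^2G\ge\delta G/100\qquad(k<a),$$
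and $\mathrm{conv}(\Sigma\cup\{u''\})$ has volume at least $\delta^{13}/(j+1)\ge\delta^{14}$. The numbers $\delta G/100$ sum to at least $\delta^2L/400\ge\delta^{14}L$. So $p_0$ and the points $p^*$ form a $(j+1,\delta^{14})$-chain. □

**Theorem 4.2.** *Let $C,Q$ be closed and convex, and let (1.1) have a solution. Put*
$$d=n+m,\qquad\delta=\min\{1/(16\rho),\,10^{-3}(d+2)^{-d}\},\qquad\Gamma=\delta^{-4\cdot14^d}.$$
*Every sequence generated by Algorithm 2.1 converges to a zero of $\psi$, and the following hold for $k\ge1$.*

*(i) $\|z^k-\bar z\|\le R_0+\sum_{j\ge0}s_j\le e^\Gamma R_0$ and $r_k\le4\rho e^\Gamma R_0/\sqrt k$.*

*(ii) $r_k\le c_1R_0k^{-c_2}$, where $c_1,c_2>0$ depend only on $\rho$.*

*Proof.* The case $R_0=0$ is trivial, so normalize $\bar z=0$ and $R_0=1$. Then $\psi_0\le\rho/8$ and $s_0\le\rho$. Put $R_k=1+s_0+\dots+s_{k-1}\ge\|z^k\|$. Convexity and Lemma 2.1 give

$$s_k^2/4\le\psi_k\le\langle\zeta^k,z^k\rangle\le\rho s_{k-1}R_k\qquad(k\ge1). \tag{4.2}$$

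(i) Let $\sigma_k=s_k/R_k$ and $p_k=z^k/R_k$. Then $\|p_k\|\le1$ and $\|p_{k+1}-p_k\|\le2\sigma_k$. For $j>k\ge1$, convexity gives
$$\langle\zeta^k,z^j\rangle\le\langle\zeta^k,z^k\rangle-s_k^2/4.$$
The right side is nonnegative by (4.2), and $R_j\ge R_k$. Hence $\langle\zeta^k,p_k-p_j\rangle\ge s_k^2/(4R_k)$.

Fix $K$, and let $d_k=\mathrm{dist}(p_k,\mathrm{conv}\{p_{k+1},\dots,p_{K+1}\})$ for $1\le k\le K$. We obtain $\sigma_k^2\le4\rho d_k\sigma_{k-1}$, and so $\sigma_k\le\sigma_{k-1}/2+2\rho d_k$. Let $\Lambda=\sum_{k=0}^K\sigma_k$. Lemma 4.1, applied to $p_{K+1},\dots,p_1$, gives
$$\Lambda\le\rho+\Lambda/2+4\rho\delta\Lambda+4\rho\delta^{-3\cdot14^d}.$$
Thus $\Lambda\le\Gamma$ and $R_{K+1}=\prod_{k\le K}(1+\sigma_k)\le e^\Gamma$. This proves the first bound and the convergence of $z^k$.

Put $G=4\rho^2e^{2\Gamma}\ge\psi_0$. By (4.2) and Lemma 2.1(ii), $\psi_k^2\le G(\psi_{k-1}-\psi_k)$. As long as $\psi_k>0$, it follows that
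$$\frac1{\psi_k}-\frac1{\psi_{k-1}}\ge\frac1{G+\psi_k}\ge\frac1{2G}.$$
So $\psi_k\le2G/k$, which is the second bound. In particular the limit is a zero of $\psi$.

(ii) Let $i\ge0$, $j\ge1$ and $\Delta=\psi_i-\psi_{i+j}$. One of $s_i,\dots,s_{i+j-1}$ is at most $2\sqrt{\Delta/j}$, and $R_{i+j}\le R_i+2\sqrt{j\Delta}$. By (4.2),
$$\psi_{i+j}\le2\rho\sqrt{\Delta/j}\,\big(R_i+2\sqrt{j\Delta}\big)\le\rho R_i^2/j+5\rho(\psi_i-\psi_{i+j}).$$

Put $q=(10\rho+1)/(10\rho+2)$ and $b=1+\sqrt{12\rho}$. Suppose that $\psi_i\le\rho q^\nu$ and $R_i\le b^\nu$, as is true for $i=\nu=0$. Taking $j=\lceil2(b^2/q)^\nu\rceil$ gives $\psi_{i+j}\le\rho q^{\nu+1}$ and $R_{i+j}\le b^{\nu+1}$. By induction, $\psi_k\le\rho q^\nu$ whenever $k\ge(b^2/q)^\nu$. This proves (ii). □

For bounded $\rho$ we have $e^\Gamma=\exp\exp\exp O(n+m)$. So Theorem 3.6 is sharp up to the constant factor in its top exponent.
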